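# Withheld Capacity and the Paradox of Concentration with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does moving capacity from one firm to another lower prices? We study ex post supply function equilibria with inelastic demand, a competitive fringe, and any number of firms and constant-cost technologies. Capacity changes involve each firm's most expensive units. Whenever equilibria exist before and after the change, added capacity never raises the price. A transfer whose donors do not run out below the fringe price weakly lowers all prices exactly when it does not increase the capacity withheld until that price. We then solve the market with one low-cost leader and any number of unequal rivals sharing a higher cost, which Fioretti, He and Tamayo solved for two firms. An equilibrium always exists with up to three firms. With more, it exists if and only if the leader's cost advantage reaches an explicit threshold. Where it exists, prices trace a U-shape as capacity moves from the largest rivals to the leader, with one turning point for all demand levels. For equal rivals we obtain that point in closed form.

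## 1 Introduction

A regulator who orders a divestiture, or clears the sale of a power plant, has to predict the price effect of a change in ownership. Market shares can give the wrong answer. Fioretti, He and Tamayo (2026), henceforth FHT, show that when two firms compete in supply schedules, giving the larger and more efficient one a little of its rival's expensive capacity can lower prices.

Their main theorem (Proposition 2 there) concerns two firms and two technologies. It signs all transfers when the leader's cheap capacity is abundant, and sufficiently small transfers when it is scarce. FHT treat three firms numerically. For four or more they observe that the first-order conditions produce a decreasing schedule, and they leave the case open. Their empirical application has four strategic firms.

This paper extends the theorem in two steps. The first is a comparison principle for any number of firms and technologies, which applies whenever equilibria exist and capacity changes at the top of firms' merit orders. In equilibrium, at most one firm keeps capacity off the market until the fringe price is reached. Transfers to that firm raise prices. More generally, if no donor runs out below the fringe price, the change in withheld capacity determines whether a transfer benefits consumers at every demand level. It follows that an ownership structure in which all firms run out together minimizes prices.

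The second step solves FHT's market with arbitrarily many rivals of arbitrary sizes. With four or more firms, the leader offers all of its cheap capacity at its rivals' marginal cost and then holds output constant over a range of prices. This is an equilibrium if its cost advantage is large enough, and otherwise no ex post equilibrium exists. Wherever equilibria exist, transfers from the largest rivals to the leader lower prices up to a turning point, possibly zero, and raise them afterwards. For equal rivals we compute the turning point. Even in duopoly this sharpens FHT's result, whose bound on price-reducing transfers is implicit.

**Related literature.** Supply function equilibrium is due to Klemperer and Meyer (1989). Holmberg (2008) obtains uniqueness for symmetric firms from capacity constraints and a price cap, and Newbery (2008) solves symmetric markets with step marginal costs. Holmberg (2007) solves the case of unequal capacities and a single marginal cost. Our rivals follow his piecewise symmetric pattern. Our construction also uses FHT's duopoly solutions, and the idea of shooting for an end condition that Holmberg (2009) implements numerically.

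The closest general analysis is Anderson and Hu (2008). For asymmetric firms with differentiable costs and elastic demand, they establish regularity of ex post equilibria and conditions under which the equilibria of a given market are ordered. They deduce that there is at most one in which all firms but one reach capacity. Our Lemma A.1 and our uniqueness statement are counterparts of their results, and we do not claim those ideas. Our comparison is between markets with *different* capacities, where individual schedules need not be ordered. Anderson (2013) studies existence in duopoly. Green (1996) and Akgün (2004) analyze divestitures and mergers with linear supply functions, in which no firm runs out of capacity.

Section 2 states and illustrates the results, and Section 3 concludes. The Appendix contains the proofs.

## 2 Explaining the U-Shape with Many Firms

**Setup.** There are $N\ge2$ strategic firms and a fringe that supplies any quantity at price $c^f$. Firm $i$ has capacity $K_i>0$ and cost $C_i(q)=\int_0^q m_i$. Its merit order $m_i:[0,\infty)\to[0,c^f)$ is a nondecreasing, right-continuous function with finitely many steps, one per technology. We hold merit orders fixed, so a change in $K_i$ adds or removes the firm's most expensive units. FHT's transfers are of this kind. We call $m_i(0)$ firm $i$'s *entry price* and put $\bar c=\max_i m_i(0)$.

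Each firm submits a nondecreasing, right-continuous schedule $S_i:[0,c^f]\to[0,K_i]$. Market supply is $S=\sum_iS_i$, a symbol we also use for the profile, and $S_{-i}=S-S_i$. Left limits are written $S_i(p-)$, with $S_i(0-)=0$.

Demand $D>0$ is inelastic and is realized after bidding. The price is the lowest $p$ with $S(p)\ge D$, or $c^f$ if there is none. Offers below the price are accepted, offers at the price are rationed pro rata, and the fringe covers any shortfall.

**Definition 1 (SFE).** A profile is a supply function equilibrium if, for every $D>0$, no firm can raise its profit by submitting another schedule.

This is FHT's ex post notion with the treatment of ties made explicit.

Firm $i$ *runs out early* if $S_i(p)=K_i$ for some $p<c^f$. It *withholds* if $S_i(c^f-)<K_i$. Withheld capacity is
$$W=\sum_iK_i-S(c^f-).$$
An SFE is *balanced* if no firm withholds or runs out early.

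We write $\tilde S\succeq S$ if $\tilde S(p)\ge S(p)$ for all $p<c^f$. Equivalently, the price under $\tilde S$ is weakly lower at every demand level. We write $\tilde S\succ S$ if, in addition, the inequality is strict on $(\bar c,c^f)$. Equilibrium schedules are continuous on that interval, so every price in it then falls strictly.

### 2.1 Capacity Changes with Arbitrary Portfolios

When capacities change from $K$ to $\tilde K$, firm $i$ is a *donor* if $\tilde K_i<K_i$ and a *recipient* if $\tilde K_i>K_i$.

**Proposition 1 (Comparative statics).** *Let $S$ and $\tilde S$ be SFE for capacities $K$ and $\tilde K$.*

1. *If $\tilde K\ge K$, then $\tilde S\succeq S$. If $\tilde K=K$, the two profiles coincide.*
2. *Suppose $\tilde K\ne K$ and $\sum_i\tilde K_i=\sum_iK_i$.*
   - *a. If there is a single recipient and it withholds in $S$, then $S\succ\tilde S$.*
   - *b. Suppose no donor runs out early in $\tilde S$. Then $\tilde S\succeq S$ if and only if $\tilde W\le W$. If $\tilde W=0$, then $\tilde S\succ S$.*
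   - *c. Suppose that, at every demand level, the firms fully dispatched in $\tilde S$ jointly own at least as much capacity as before. Then $\tilde S(p)\ge S(p)$ at each $p<c^f$ where no recipient is at capacity in $S$ and no donor is at capacity in $\tilde S$.*

*Proof.* See Appendix A.2. □

Part 2.a extends FHT's abundance case, and Parts 2.b and 2.c extend their scarcity case. In FHT's duopoly, one coefficient scales both schedules at low prices and orders them at high prices. With more firms, one firm's expansion can make others contract. The proof therefore tracks the supply of all firms but one. It shows that once supply falls behind its old level, at least two firms are still behind at the fringe price.

**Corollary 1.**

1. *If $\tilde S$ is a balanced SFE, then $\tilde S\succ S$ for the SFE $S$ of any other capacity vector with the same total.*
2. *Fix two firms and a price $p<c^f$, and let $S^\delta$ be the SFE after $\delta$ units move from one firm to the other. Then $S^\delta(p)$ is quasi-concave in $\delta$ on the set of transfers for which an SFE exists and neither firm is at capacity at $p$.*

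*Proof.* The first claim follows from Part 2.b. For the second, take $\delta_1<\delta_2<\delta_3$ in the set. Dispatch is monotone in demand, so at $\delta_2$ one of the two firms is fully dispatched whenever the other is. If it is the receiving firm, Part 2.c gives $S^{\delta_2}(p)\ge S^{\delta_1}(p)$. Otherwise it gives $S^{\delta_2}(p)\ge S^{\delta_3}(p)$. □

The restriction on prices in Part 2.c cannot be dropped. Take three firms with a common cost $c$ and $K_1<K_2<K_3$. In Holmberg's (2007) equilibrium, supply after Firm 1 runs out is $K_1+2K_2(p-c)/(c^f-c)$. A small transfer from Firm 2 to Firm 1 satisfies the hypothesis of Part 2.c. It nevertheless raises $W=K_3-K_2$, and so raises prices near $c^f$.

### 2.2 Analytical Characterization with One Efficient Leader

We now take FHT's costs $0\le c^l<c^h<c^f$ and allow $n=N-1$ rivals. Firm 1, the leader, has $L>0$ units at cost $c^l$ and $K_1-L\ge0$ units at cost $c^h$. The rivals have cost $c^h$ and capacities $K_2\ge\dots\ge K_N$. As in FHT, the cost advantage is measured by
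$$\Gamma=\frac{c^f-c^l}{c^f-c^h}.$$

A transfer $\delta\in[0,\sum_{j\ge2}K_j)$ to the leader is taken from the largest rivals first. Rival $j$ keeps $\min\{K_j,\lambda\}$, where $\sum_{j\ge2}(K_j-\lambda)^+=\delta$. With equal rivals this is FHT's proportional rule.

**Proposition 2 (Existence and the U-shape).**

1. *If $N\le3$, there is a unique SFE. If $N\ge4$, there is an SFE if and only if $\Gamma\ge1+\theta$, where $\theta\in(0,\infty)$ depends only on $L$ and $K$ and is given in (A8). The SFE is then unique, and $S_1(c^h)=L$.*
2. *There is a $\delta^*\ge0$ such that, for any transfers $\delta_1>\delta_2$ at which SFE exist:*
   - *a. $S^{\delta_2}\succ S^{\delta_1}$ if $\delta_2>\delta^*$ (prices rise);*
   - *b. $S^{\delta_1}\succ S^{\delta_2}$ if $\delta_1<\delta^*$ (prices fall).*

   *If an SFE exists at $\delta=0$, one exists at every $\delta<\delta^*$.*

*Proof.* See Appendix A.3. □

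The turning point $\delta^*$ is the transfer at which the leader starts to withhold. To compute it, let $\mathcal K=\sum_iK_i$ and define
$$\sigma(t)=\begin{cases}\max\left\{\dfrac{n-1}{n},\ \dfrac{t}{t+n(\Gamma-1)}\right\},&n\le2,\\[2ex]\dfrac{n-1}{n},&n\ge3.\end{cases}$$
Let $t$ be the unique positive solution of
$$\mathcal K\,t^{1/n}=L\,(1+n\sigma(t)),\tag{1}$$
and set
$$K_1^*=\frac{\mathcal K+nL(1-\sigma(t))\,t}{N}\ \text{ if }t<1,\qquad K_1^*=L\ \text{ otherwise.}\tag{2}$$
Equation (1) is a quadratic for two firms and at most a cubic in $\sqrt t$ for three. For $N\ge4$ and $\mathcal K>nL$, it gives $K_1^*=[\mathcal K+L(nL/\mathcal K)^n]/N$.

**Proposition 3 (The bottom of the U).**

1. *If the rivals have equal capacities, then $\delta^*=\max\{0,K_1^*-K_1\}$.*
2. *Suppose $t<1$. Give the leader $K_1^*$ and divide the rest equally among the rivals. If this allocation has an SFE $S^*$, as it always does for $N\le3$, then $S^*\succ S$ for the SFE $S$ of any other allocation of the high-cost capacity among the $N$ firms.*

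*Proof.* See Appendix A.4. □

Suppose the leader starts with cheap capacity only and each rival has $k$ units. Then $\delta^*>0$ exactly when $t<1$, that is, when $k>\sigma(1)L$:

| Number of firms | Small transfers lower prices if and only if |
|---|---|
| $N=2$ | $L/k<\Gamma$ |
| $N=3$ | $L/k<\min\{2,\,2\Gamma-1\}$ |
| $N\ge4$, given existence | $L/k<(N-1)/(N-2)$ |

The first row is FHT's scarcity condition. Every bound exceeds one, so for each $N$ there are markets in which enlarging the largest firm lowers prices.

**Numerical examples.** Let $c^h=1$, $c^f=2$, $K_1=L=5$ and $k=4$.

*Example 1: Two firms.* With $c^l=0$, this is FHT's scarcity example. Equation (1) becomes $9t^2-t-5=0$, and $\delta^*=(\sqrt{181}-11)/4\approx0.61$.

*Example 2: Three firms.* With FHT's value $c^l=0.72$, we find $\delta^*\approx0.32$. Their numerical procedure requires only one firm to reach capacity at $c^f$. By Lemma A.1, all firms but one must do so. On the left arm, the leader therefore runs out early and both rivals run out at $c^f$.

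*Example 3: Four firms.* Here $\theta=25/144$, so an SFE exists before the transfer if and only if $\Gamma\ge169/144$. In that case prices fall until $\delta^*\approx0.11$. With $c^l=0.9$ there is no SFE at $\delta=0$.

### 2.3 Discussion

**Capacity caps.** When $t<1$, formula (2) gives the leader more than $1/N$ of capacity. Under the conditions of Proposition 3.2, forcing it below $K_1^*$ by selling high-cost units raises prices.

**Divestitures.** In any market covered by Proposition 1, taking expensive units from the withholding firm lowers prices as long as that firm still withholds afterwards. This holds whichever rivals buy them, by Part 2.a read in reverse.

**Scope.** We do not treat transfers from the interior of a merit order. The nonexistence result concerns ex post equilibria, and does not exclude equilibria in expected profits for a particular demand distribution.

## 3 Conclusion

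The paradox of concentration is not confined to duopoly. For any number of firms and technologies, withheld capacity and the order in which firms run out sign a broad class of transfers between markets that have an equilibrium. With one efficient leader, equal rivals and at least four firms, the cost advantage determines whether an equilibrium exists, while capacities alone determine the turning point.

## A Theoretical Appendix

### A.1 Preliminaries and Lemmas

**Notation.** Let $m_i^-(q)$ be the left limit of $m_i$ at $q$. For a real number $z$, let $z^+$ and $z^-$ be its positive and negative parts. A maximum over the empty set is zero. Firm $i$ *has room* at $(p,q)$ if $q<K_i$ and $m_i(q)<p$.

**Deviations.** At demand $D$, any schedule of firm $i$ produces a price $r\le c^f$ and a quantity $y$ with
$$0\le y\le\min\{K_i,\ (D-S_{-i}(r-))^+\}.\tag{A1}$$
Conversely, for any such pair with $r>0$, offering only $y$ units at $r-\varepsilon$ sells them all at a price of at least $r-\varepsilon$. A profile is therefore an SFE if and only if, at every $D$, each firm earns at least $ry-C_i(y)$ for all pairs satisfying (A1). At $D=S(p)>0$, each firm sells $S_i(p)$ at a price no higher than $p$.

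**Lemma A.1.** *In any SFE:*

1. *If $p<c^f$ and $S_i(p)>0$, then $m_i^-(S_i(p))<p$. At almost every such $p$,*
$$S_{-i}'(p)\ge\frac{S_i(p)}{p-m_i^-(S_i(p))}.\tag{A2}$$
2. *If firm $i$ has room at $(p,S_i(p))$ with $p<c^f$, then $S_{-i}$ is Lipschitz on a right neighborhood of $p$. At almost every such $p$,*
$$S_{-i}'(p)\le\frac{S_i(p)}{p-m_i(S_i(p))}.\tag{A3}$$
3. *If firm $i$ has room at $(p,S_i(p-))$, then $S_{-i}$ does not jump at $p$. Moreover, $S_i(c^f)=K_i$ for all $i$, and at most one firm withholds.*
4. *Below $c^f$, schedules are absolutely continuous apart from jumps at entry prices. Also, $S>0$ on $(\bar c,c^f)$.*

*Proof. Part 1.* Let $q=S_i(p)$, take $r$ slightly above $p$, and put $\Delta=S_{-i}(r)-S_{-i}(p)$. By right-continuity, $\Delta$ is small. At $D=S(p)$, the deviation $(r,q-\Delta)$ is unprofitable, so
$$(r-m_i^-(q))\,\Delta\ge(r-p)\,q.$$
Since $\Delta<q$, this forces $m_i^-(q)<p$. Letting $r\downarrow p$ gives (A2).

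*Part 2.* Take $p\le r<r'$ close to $p$ and put $\Delta=S_{-i}(r')-S_{-i}(r)$. At $D=S(r')$, the deviation $(r,S_i(r')+\Delta)$ stays within capacity and on the same cost step. Hence
$$(r-m_i(S_i(p)))\,\Delta\le(r'-r)\,S_i(r'),\tag{A4}$$
which is trivial if $S(r')=0$. Both claims follow.

*Part 3.* Suppose $S_{-i}$ jumps at $p$, and let $D=S(p-)+\varepsilon$ with $\varepsilon$ small. The price is $p$, and firm $i$ sells less than $S_i(p-)+\varepsilon$. The deviation $(p,S_i(p-)+\varepsilon)$ is then profitable. Next, taking $D>\sum_jK_j$ shows that $S_i(c^f)=K_i$. A withholding firm thus jumps at $c^f$, and it has room at $(c^f,S_i(c^f-))$. There cannot be two such firms.

*Part 4.* Let $p<c^f$ satisfy $S(p)>0$ and not be an entry price. Call firm $j$ *rising* at $p$ if $S_j(r)>S_j(p)$ for all $r>p$. At least two firms are rising. Otherwise some firm with positive supply would face constant $S_{-i}$ just above $p$, contrary to (A2).

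A rising firm has room at $(p,S_j(p))$. It is below capacity, and Part 1 applied just above $p$ gives $m_j(S_j(p))\le p$. Under equality we would have $S_j(p)>0$, because $p$ is not an entry price. Then (A2) would give $S_{-j}'(r)\ge S_j(p)/(r-p)$, which is not integrable.

Two firms therefore have room. By Parts 2 and 3, all schedules are continuous at $p$ and Lipschitz just above it. They are also continuous wherever $S=0$. So all but finitely many prices are left endpoints of open intervals on which the schedules are Lipschitz. The union of these intervals has countable complement, since distinct points outside it have disjoint intervals. The singular part of each schedule is thus carried by a countable set, and consists of jumps at entry prices.

Finally, suppose $p_0=\sup\{p:S(p)=0\}>\bar c$. All firms have room at $(p_0,0)$, so Part 3 gives $S(p_0)=0$ and $p_0<c^f$. Summing (A4) over $i$ with $r=p=p_0$ gives $(p_0-\bar c)(N-1)S(r')\le(r'-p_0)S(r')$. Then $S=0$ just above $p_0$, a contradiction. □

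**Comparing two equilibria.** Let $S$ and $\tilde S$ be SFE for $K$ and $\tilde K$. Put
$$z_i=\tilde S_i-S_i,\qquad Z=\sum_iz_i,\qquad z_{-i}=Z-z_i,\qquad h_i=z_{-i}'.$$
We repeatedly use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. In particular, a finite maximum almost everywhere has the derivative of any function attaining it.

**Lemma A.2.**

1. *If $p<c^f$, $z_i(p)>0$ and $S_i(p)<K_i$, then $z_{-i}(p)\ge z_{-i}(p-)$. At almost every such $p$, $h_i>0$.*
2. *At almost every $p$ with $z_i(p)<0$ and $\tilde S_i(p)<\tilde K_i$, $h_i<0$.*
3. *If two firms have $z_i(p-)<0$ and $\tilde S_i(p-)<\tilde K_i$, then $p<c^f$, $\tilde S$ is continuous at $p$, and $z(p)\le z(p-)$.*

*Proof.* In Part 1, $m_i(S_i(p))\le m_i^-(\tilde S_i(p))<p$, so firm $i$ has room in $S$ and $S_{-i}$ does not jump. Comparing (A3) for $S$ with (A2) for $\tilde S$ gives $h_i>0$. Part 2 is symmetric.

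In Part 3, $p<c^f$ because two firms cannot both withhold. Each of the two satisfies $m_i(\tilde S_i(p-))\le m_i^-(S_i(p))<p$, so Lemma A.1.3 excludes any jump in $\tilde S$. □

Now fix $\rho\le c^f$ such that no donor is at capacity in $\tilde S$ on $[0,\rho)$. On this interval, $z_i<0$ implies $\tilde S_i<\tilde K_i$, and likewise for left limits. Define
$$E(p)=\{i:S_i(p)=K_i\le\tilde S_i(p)\},$$
and let $F(p)$ be its complement. The set $E(p)$ grows with $p$, and $z_i$ is nonnegative and nondecreasing once $i$ belongs to it. If $i\in F$ and $z_i>0$, then $S_i<K_i$.

Call $p<\rho$ *reversed* if $z_i(p)\le0$ for all $i\in F(p)$, with at least one strict inequality. Let
$$\gamma=\min_k\sum_{i\ne k}z_i^-.$$
Then $\gamma>0$ exactly when at least two of the $z_i$ are negative.

**Lemma A.3.**

1. *If $p$ is reversed, so is every price in $[p,\rho)$. On that interval $Z$ is strictly decreasing and $\gamma$ is strictly increasing.*
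2. *If $p<\rho$ is not reversed, then $Z(p)\ge\max_{i\in F(p)}z_i^+(p)\ge0$, and $Z(p)=0$ implies $z(p)=0$.*
3. *If $\rho=c^f$, $Z\ge0$ on $[0,c^f)$, and $z(c^f-)\ne0$, then $Z>0$ on $(\bar c,c^f)$.*

*Proof. Part 1.* Let $A=\{i\in F:z_i>0\}$ and $B=\{i:z_i<0\}$. Put $H_A=\sum_Ah_i$, $H_B=\sum_Bh_i$ and $e=\sum_Ez_i'\ge0$. By Lemma A.2, almost everywhere $h_i>0$ on $A$ and $h_i<0$ on $B$. The remaining firms in $F$ have $z_i'=0$ almost everywhere. Summing $z_i'=Z'-h_i$ over $A\cup B$ gives
$$(|A|+|B|-1)\,Z'=H_A+H_B-e.\tag{A5}$$

Let $p$ be reversed. On a small right neighborhood, $E$ is constant, there are no jumps, and $B$ is nonempty. Consider $\alpha=\sum_Fz_i^+$ there. Where $A$ is empty, $\alpha'=0$. Elsewhere, (A5) gives
$$\alpha'=|A|Z'-H_A\le\left(\frac{|A|}{|A|+|B|-1}-1\right)H_A\le0.$$
So $\alpha$ stays at zero, and the neighborhood consists of reversed prices.

At almost every reversed price, (A5) reads $(|B|-1)Z'=H_B-e<0$, so $Z'<0$. If $k$ minimizes $z_i$, then $\gamma=\sum_Ez_i-z_{-k}$, so $\gamma'=e-h_k>0$.

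Let $r<\rho$ be such that $[p,r)$ is reversed, and proceed through the finitely many possible jumps in order. We have $\gamma(r-)>0$, so Lemma A.2.3 gives $z(r)\le z(r-)$. Thus $r$ is reversed, $Z$ does not jump up, and $\gamma$ does not jump down. The interval of reversed prices therefore extends to $\rho$.

*Part 2.* By Part 1, the prices that are not reversed form an initial interval. On it, let $\mu=Z-\max_Fz_i^+$. If $A$ is empty, then so is $B$, and $\mu=Z\ge0$. Hence, wherever $\mu<0$, we have $\mu=z_{-k}$ for some $k\in A$.

Lemma A.2.1 gives $\mu'>0$ at almost every such price. Since $k$ belongs to $F$ at all lower prices, it also gives $\mu(p)\ge z_{-k}(p-)\ge\mu(p-)$ at every such price. So $\mu^-$ is nonincreasing from an initial value of zero, and $\mu\ge0$. If $Z(p)=0$, then $A$ is empty, so $z(p)\ge0$ and therefore $z(p)=0$.

*Part 3.* Suppose $Z(p_0)=0$ for some $p_0\in(\bar c,c^f)$. This price is not reversed, since $Z$ would otherwise turn negative. Hence $z(p_0)=0$.

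For almost every $p$ slightly above $p_0$, let $I=\{i:S_i'(p)>0\}$. Because $S>0$, (A2) shows that $I$ is nonempty. Applying (A2) to a member of $I$ shows that $|I|\ge2$.

Each $i\in I$ is rising at $p_0$, so it belongs to $F$ near $p_0$ and has room at $p_0$ in $S$. It has room in $\tilde S$ too, because its quantity is the same and no donor is at capacity. Near $p_0$, both of its schedules lie on the step with cost $c_i=m_i(S_i(p_0))<p_0$. Thus (A2) and (A3) give $h_i\le z_i/(p-c_i)$.

Also $z_i\le Z$ for $i\in F$: by Part 2 if $p$ is not reversed, and because $z_i\le0\le Z$ if it is. Since $z_i'\ge0$ for $i\notin I$,
$$(|I|-1)Z'\le\sum_{i\in I}h_i\le C\,Z$$
for a constant $C$. Gronwall's inequality gives $Z=0$ just above $p_0$. By continuity, $Z=0$ on all of $[p_0,c^f)$. Then $z=0$ there, contradicting $z(c^f-)\ne0$. □

### A.2 Proof of Proposition 1

In Parts 1, 2.a and 2.b we apply Lemma A.3 with $\rho=c^f$. If any price is reversed, then $\gamma(c^f-)>0$, so two firms have $z_i(c^f-)<0$. Any such firm that is not a donor withholds in $\tilde S$.

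*Part 1.* There are no donors, and two firms cannot both withhold. So no price is reversed, and $Z\ge0$. If $\tilde K=K$, symmetry gives $Z=0$, and Lemma A.3.2 gives $z=0$.

*Part 2.a.* Exchange the names of the two markets. There is now a single donor, and it withholds in $\tilde S$. A reversed price would produce a second withholding firm, so $Z\ge0$. A recipient does not withhold in $\tilde S$, so it has $z_i(c^f-)>0$. Lemma A.3.3 gives strictness.

*Part 2.b.* We have $Z(c^f-)=W-\tilde W$, which proves necessity. For sufficiency, $Z\ge0$ at prices that are not reversed, and $Z>Z(c^f-)$ at those that are. If $\tilde W=0$, a recipient has $z_i(c^f-)>0$, and Lemma A.3.3 applies.

*Part 2.c.* Let $Y(p)=\{i:\tilde S_i(p)<\tilde K_i\}$, and define $Y(p-)$ in the same way from $\tilde S_i(p-)$. The hypothesis, applied at $D=\tilde S(p)$ and $D=\tilde S(p-)$, gives
$$\sum_{i\notin Y(p)}z_i(p)\ge0,\qquad\sum_{i\notin Y(p-)}z_i(p-)\ge0.\tag{A6}$$
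We claim that $\Phi=Z+\max_Yz_i^-$ is nonnegative below $c^f$.

If $\Phi(p)<0$, then by (A6) two firms in $Y(p)$ have $z_i<0$. So $\Phi=z_{-k}$ for one such firm, and $\Phi'<0$ almost everywhere on this set by Lemma A.2.2.

Suppose next that $\Phi(p-)<0$. Since $Y(p-)\subseteq Y(r)$ for $r<p$, (A6) shows that two firms in $Y(p-)$ have $z_i(p-)<0$. Lemma A.2.3 gives $p<c^f$ and $z(p)\le z(p-)$. As $\Phi$ is the largest of $Z$ and the $z_{-k}$ with $k\in Y$, it follows that $\Phi(p)\le\Phi(p-)$.

Once negative, $\Phi$ therefore keeps falling. This leads to $\Phi(c^f-)<0$, which we have just excluded, and the claim follows.

Now let $p$ be as in the statement. By right-continuity, its conditions hold on some $[0,\rho)$ with $\rho>p$. There $E$ contains no recipient, so $z_i=0$ on $E$. If $Z(p)<0$, then $p$ is reversed. At slightly higher prices $z\le0$ and $\gamma>0$, so $\Phi\le-\gamma<0$, a contradiction. □

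### A.3 Proof of Proposition 2

Write $u=p-c^h$, $U=c^f-c^h$ and $d=c^h-c^l$, so that $\Gamma-1=d/U$. Adding a constant to all costs and prices changes nothing, so we may vary $d$ while holding $U$ fixed. Uniqueness follows from Proposition 1.1.

#### A.3.1 The candidate

The leader supplies $x(u)$ and rival $j$ supplies $\min\{s(u),K_j\}$. Let $\nu(s)=\#\{j\ge2:K_j>s\}$. Put $\phi(s)=\nu s/(\nu-1)$ if $\nu\ge2$, and $\phi(s)=\infty$ otherwise. The function $\phi$ is nondecreasing. Consider the system
$$s'=\frac g\nu,\qquad x'=\frac su-\frac{\nu-1}{\nu}\,g,\tag{A7}$$
where $g$, the slope of the rivals' total supply, depends on the phase:

| Phase | State | $g$ |
|---|---|---|
| 1 | $x<L$ | $x/(u+d)$ |
| 2 (plateau) | $x=L$ and $\phi(s)<L$ | $\phi(s)/u$ |
| 3 | $L\le x<K_1$ and $\phi(s)\ge L$ | $x/u$ |
| 4 | $x=K_1$ and $\phi(s)\ge L$ | $\phi(s)/u$ |

Paths are indexed by $b>0$, with $b<L/d$ if $n=1$. If $n\le2$ and $nbd<L$, the path starts in Phase 1 with
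$$(s,x)=b\,(1+u/d)^{-(n-1)/n}\,(u,\ u+nd).$$
Otherwise it starts on the plateau with $s=(bu)^{1/(n-1)}$. Substitution shows that both formulas solve (A7).

The path stops as soon as at most one firm is below capacity. This happens at a finite $u$, since $s$ would otherwise grow without bound.

*The path is monotone.* Clearly $s'>0$. In Phase 1, $x'>0$ for $u>0$: by the displayed formula if $\nu=2$, and because $x'=s/u$ if $\nu=1$. In Phases 2 and 4, $x'=0$.

For Phase 3, note that (A7) implies $(u(x-s))'=x-ug$. This is positive in Phases 1 and 2 and zero in Phase 3. So $u(x-s)$ is a positive constant in Phase 3, and $x/s$ strictly decreases. The phase begins with $x\le\phi(s)$, and $\phi(s)/s$ is nondecreasing. Hence $x<\phi(s)$ thereafter, which is equivalent to $x'>0$. The phases thus occur in order, some possibly skipped, and $\phi(s)\ge K_1$ in Phase 4.

*Some path stops exactly at $U$.* Paths that start on the plateau depend on $(b,u)$ only through $bu$. For $n\ge3$, let $\bar u$ be the stopping point when $b=1$, and take $b=\bar u/U$. This path does not depend on $d$.

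For $n\le2$, the stopping point is continuous in $b$. With $\nu$ held fixed, each phase is a smooth flow for $u>0$. It gives way to the next when a strictly increasing, unbounded coordinate reaches a given level, and it has zero length if that level is already reached. So the path depends continuously on its initial data. For $n=2$, the two starting formulas match at $2bd=L$, where Phase 1 shrinks to a point with $s/u\to b$. The switch from $\nu=2$ to $\nu=1$ occurs when $s=K_3$, and the path then stops when $s\ge K_2$ or $x\ge K_1$. These are also hitting times of strictly increasing coordinates.

As $b\to0$, the stopping point tends to infinity. For $n=2$, it tends to zero as $b\to\infty$, by scaling. For $n=1$, Phase 1 ends at $u_0=L/b-d$, and $x+s$ is proportional to $u$ afterwards. The stopping point is then at most $u_0\mathcal K/L$, which tends to zero as $b\to L/d$. The intermediate value theorem gives the required $b$.

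The *candidate* follows this path on $[c^h,c^f)$. All firms offer nothing below $c^h$ and full capacity at $c^f$. At most one firm withholds.

#### A.3.2 When the candidate is an equilibrium

We first check (A2) and (A3). A rival below capacity faces the slope $x'+(\nu-1)s'=s/u$, so both hold with equality. A rival at capacity faces a slope of at least $s/u\ge K_j/u$.

For the leader, the conditions follow from the table and from $\phi(s)\ge K_1$ in Phase 4, with one exception. On the plateau, (A2) requires
$$(u+d)\,g\ge L.$$
For $n=1$ there is no plateau. For $n=2$, $g=2s/u$ is constant on the plateau, so it suffices to check the inequality where the plateau begins. It holds there because $2bd\ge L$, or because $x'\ge0$ at the end of Phase 1.

For $n\ge3$, integrating (A7) on the plateau gives $bu=v(s)$, where $v(s)=\prod_{j\ge3}\min\{s,K_j\}$. The requirement becomes $\Gamma-1\ge\theta$, with
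$$\theta=\frac1{\bar u}\ \sup_{s>0:\ \phi(s)<L}v(s)\left(\frac L{\phi(s)}-1\right).\tag{A8}$$
This is positive, and it is finite because $v(s)=s^{n-1}$ near zero. If $K_1=L$, then $\bar u=\prod_{j\ge3}K_j$. In general, $\bar u$ is determined by the conserved quantities: $v(s)/u$ in Phases 2 and 4, and $u(x-s)$ and $(x+\nu s)u^{-1/\nu}$ in Phase 3 between changes of $\nu$.

Suppose now that (A2) and (A3) hold. Fix $D$ with clearing price $p$. For $r\ge c^h$, the best quantity allowed by (A1) is the largest, $y(r)$. Deviations to $r<c^h$ do no better than $r=c^h$. The function $\pi(r)=ry(r)-C_i(y(r))$ is absolutely continuous on $[c^h,c^f]$. Its value at $p$ is firm $i$'s actual profit, because rivals earn zero at $c^h$ and at most one firm jumps at any price.

Almost everywhere on $\{0<y<K_i\}$, we have $\pi'=y-(r-c)S_{-i}'$ for some $c\in[m_i^-(y),m_i(y)]$.

- For $r>p$, either $y=0$ and $\pi=0$, or $0<y<S_i(r)$. In the latter case (A2) gives $\pi'\le y-S_i(r)<0$.
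- For $r<p$, either $y=K_i$ and $\pi'=K_i$, or $S_i(r)<y<K_i$. In the latter case (A3) gives $\pi'\ge y-S_i(r)>0$.

So $p$ maximizes $\pi$, and the candidate is an SFE.

#### A.3.3 Necessity of the threshold

Let $n\ge3$ and take any SFE. Write $x$ for the leader's supply and $R$ for the rivals' total, as functions of $u$. Lemma A.1.1 gives $R(0)=0$ and $x(0)\le L$.

Suppose $x(0)<L$. For small $u>0$ all firms have room, and (A2) and (A3) give $R'=x/(u+d)$ and $S_{-j}'=S_j/u$ for $j\ge2$. Summing the latter gives $nx'+(n-1)R'=R/u$. Since $x$ is nondecreasing, $R\le ux/d$. By Lemma A.1.4, $x+R>0$, so $x>0$. For almost every small $u$,
$$nx'\le x\left(\frac1d-\frac{n-1}{u+d}\right)<0,$$
which is impossible. Hence $x(0)=L$.

The leader therefore sells at least $\min\{D,L\}$ at every $D$. Raising $d$ by $\varepsilon$ adds $\varepsilon\min\{D,L\}$ to its profit and no more than that to any deviation. So the profile remains an SFE for all larger $d$. For large $d$ the candidate is also an SFE, and by uniqueness the two coincide. Applying (A2) on the plateau at the original $d$ gives $\Gamma-1\ge\theta$. This completes Part 1.

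#### A.3.4 The U-shape

Proposition 1 and Lemma A.3 apply to any two candidates. For $N\le3$ both are SFE. For $N\ge4$ they do not depend on $d$, and both are SFE when $d$ is large. Take $\delta_1>\delta_2$.

If the leader withholds at $\delta_2$, Proposition 1.2.a gives $S^{\delta_2}\succ S^{\delta_1}$.

If the leader does not withhold at $\delta_1$, we claim that $S^{\delta_1}\succ S^{\delta_2}$. Every donor has the largest rival capacity at $\delta_1$. None runs out early, because the path stops once all rivals are at capacity. If no firm withholds at $\delta_1$, Proposition 1.2.b proves the claim. If a rival withholds, then so does every donor. There is then only one donor, and Proposition 1.2.a applies to the reverse transfer.

These two conclusions are incompatible. The transfers at which the leader does not withhold therefore form an initial interval. Let $\delta^*$ be its supremum, or zero if it is empty. Parts 2.a and 2.b follow.

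Finally, let $N\ge4$ and $0<\delta<\delta^*$. Comparing $S^\delta$ with $S^0$ near $c^h$ shows that $b$, and hence $\bar u$, is larger at $\delta$. The transfer leaves $v$ and $\phi$ unchanged below $\lambda$ and makes $\phi$ infinite from $\lambda$ on. By (A8), $\theta$ falls, so existence is preserved. □

### A.4 Proof of Proposition 3

The function $(1+n\sigma(t))\,t^{-1/n}$ decreases strictly from infinity to zero. Indeed, $\sigma$ varies only when $n\le2$, and the elasticity of $1+n\sigma$ is then at most $n\sigma(1-\sigma)/(1+n\sigma)<1/n$. So (1) has a unique solution, and $t<1$ if and only if $\mathcal K>L(1+n\sigma(1))$.

Consider the paths of (A7) with all capacity limits removed, so that $\nu=n$. Let Phase 3 begin at $u_0$. We claim that $s(u_0)=L\sigma(u_0/U)$.

- For $n\ge3$, the plateau ends at $s=(n-1)L/n$.
- For $n=1$, Phase 1 gives $s/x=u/(u+d)$.
- For $n=2$, Phase 1 gives $s/x=u/(u+2d)$. If it ends at $u\ge2d$, there is no plateau. Otherwise $s/u\ge L/(4d)$ on the plateau, which ends with $s=L/2$ and $u_0\le2d$.

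As $b$ varies, $u_0$ takes every positive value. If $u_0=\tau U<U$, the conserved quantities of Phase 3 give
$$x(U)+ns(U)=L(1+n\sigma(\tau))\,\tau^{-1/n},\qquad x(U)-s(U)=L(1-\sigma(\tau))\,\tau.$$

We now choose a path with $x(U)+ns(U)=\mathcal K$, and write $(x^*,s^*)$ for its value at $U$. If $t<1$, take $\tau=t$, which gives $x^*=K_1^*>L$. If $t\ge1$, such a path exists by continuity in $b$, since $\mathcal K>L$. It has $x^*\le L$, because otherwise some $\tau<1$ would solve (1).

*Part 2.* When $t<1$, this path is the candidate for $(K_1^*,s^*,\dots,s^*)$, and it is balanced. Apply Corollary 1.1.

*Part 1.* For any $M>x^*$ with $M\ge L$, the same path is the candidate $\hat S$ for $(M,s^*,\dots,s^*)$, and no firm runs out early in it. Let $S$ be the candidate for $(\kappa,k,\dots,k)$, where $\kappa\ge L$ and $\kappa+nk=\mathcal K$.

Suppose $\kappa<x^*$ and the leader withholds in $S$. Its capacity then plays no role below $c^f$, so the path of $S$ is also the candidate for $(M,k,\dots,k)$. Since $k>s^*$, Proposition 1.1 gives $S(c^f-)\ge\hat S(c^f-)=\mathcal K$. This contradicts withholding.

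Suppose $\kappa>x^*$ and the leader does not withhold in $S$. Take $M=\kappa$, and apply Lemma A.3 with $\hat S$ as the old equilibrium and $S$ as the new one. The donors are the rivals, none of which runs out early, and $E$ is empty. Since $z_1(c^f-)=\kappa-x^*>0$, no price is reversed. Lemma A.3 then gives $S\succ\hat S$. But $k<s^*$, so Proposition 1.1 gives $\hat S\succeq S$, a contradiction.

The leader thus withholds when $\kappa>x^*$ and does not when $\kappa<x^*$. Setting $\kappa=K_1+\delta$ gives
$$\delta^*=\max\{0,x^*-K_1\}=\max\{0,K_1^*-K_1\}.\qquad\square$$
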